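# The Sharp Exponent for Maximum-Norm Stability of the Fused Multiple Graphical Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graphs that are estimated jointly over a temporal grid are usually interpreted one at a time. This paper asks how far a single graph produced by the fused multiple graphical Lasso can move when each of the $L$ sample covariance matrices moves by at most $\varepsilon$. Lipschitz continuity in the Euclidean norm gives the bound $\varepsilon\sqrt L$. We show that if the estimated precision matrices have eigenvalues in $[a,\chi a]$, the correct exponent is
$$\gamma(\chi)=\frac{(\chi-1)^2}{2(\chi^2+1)}.$$
For every $\beta>\gamma(\chi)$ the displacement is $O(\varepsilon\min\{L,1/\varepsilon\}^{\beta})$, and for every $\beta<\gamma(\chi)$ this order is attained in some fixed dimension. The solution mapping is therefore Hölder continuous, but in general not Lipschitz continuous, uniformly in $L$. The upper bound comes from a weighted inequality for the generalized Jacobian of the proximal mapping, and the lower bound from a martingale written in the Walsh basis. We also give eigenvalue bounds that depend neither on $L$ nor on the fusion parameter. Finally, we show that with three variables all uniform continuity is lost when the fusion parameter grows.

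## 1 Introduction

Sparse Gaussian graphical models describe conditional independence through the zeros of a precision matrix, and they are commonly fitted by $\ell_1$-penalized likelihood (Banerjee et al. 2008). When the observations come from related classes or successive periods, a fusion penalty lets the graphs borrow strength from each other (Danaher et al. 2014; Yang et al. 2015).

Given sample covariance matrices $S=(S_1,\dots,S_L)$ of order $p$ and parameters $\lambda_1,\lambda_2>0$, the fused graphical Lasso (FGL) problem is
$$\min_{\Theta_1,\dots,\Theta_L\succ0}\ \sum_{l=1}^L\big(-\log\det\Theta_l+\langle S_l,\Theta_l\rangle\big)+\mathcal P(\Theta),\tag{1}$$
where, with $|A|_1=\sum_{i\ne j}|A_{ij}|$,
$$\mathcal P(\Theta)=\lambda_1\sum_{l=1}^L|\Theta_l|_1+\lambda_2\sum_{l=1}^{L-1}|\Theta_{l+1}-\Theta_l|_1 .$$

Zhang et al. (2019) solved (1) by a regularized proximal point algorithm (rPPA). Its linear convergence rests on a Lipschitz property of the solution mapping in the Euclidean norm of the whole sequence. In applications, however, conclusions are drawn from individual graphs, as in their year-by-year analysis of stock returns. This raises a question: *if every $S_l$ is known to accuracy $\varepsilon$, to what accuracy is every $\Theta_l$ determined?*

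Existing results do not settle it.

- The error bound of Zhang et al. (2019, Proposition 2.3) is local and has an unspecified constant. Chen et al. (2024) obtained an explicit global Lipschitz constant for a single graph. Chen et al. (2021) bounded the solution of the joint graphical Lasso by a quantity that grows with the number of classes. Even with a uniform constant, a Euclidean bound loses a factor $\sqrt L$ when applied to one graph.
- The proximal mapping of the scalar fused Lasso loses nothing in the maximum norm, because its Jacobians average over intervals (Li et al. 2018).
- The statistical bounds of Zhang and Chatterjee (2023) for scalar signals, and of Gibberd and Roy (2017) for a group-fused model, compare an estimate with a piecewise constant truth. They do not compare the estimates from two arbitrary data sets.

In this paper, we show that the answer lies strictly between the scalar and the Euclidean behaviour. Suppose that the estimates have eigenvalues in $[a,b]$, and put $\chi=b/a$. For fixed $\lambda_1,\lambda_2$ and $\varepsilon\le1$, we prove that
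$$\max_l\|\Theta_l(S)-\Theta_l(S')\|\le C\varepsilon\min\{L,1/\varepsilon\}^{\beta}\quad\text{whenever}\quad\max_l\|S_l-S'_l\|\le\varepsilon,\tag{2}$$
for every $\beta>\gamma(\chi):=(\chi-1)^2/(2(\chi^2+1))$. For every $\beta<\gamma(\chi)$, (2) fails in some fixed dimension. For example, $\gamma(2)=1/10$ and $\gamma(3)=1/5$, while $\gamma(\chi)\uparrow1/2$ as $\chi\to\infty$.

There are two main difficulties.

(a) The log-determinant couples the edges, and each edge has its own change-points. The scalar averaging argument is therefore unavailable. We replace it by a contraction in a weighted norm adapted to the change-points.

(b) The Hessians of the loss have the special form $U\mapsto XUX$. A matching example must use only such maps, and it must amplify a perturbation over arbitrarily many time scales with a fixed number of edges.

Several of our tools come from elliptic regularity theory, where sharp exponents depending on an ellipticity ratio go back to Piccinini and Spagnolo (1972). The contraction argument follows Meyers (1963) and, in its use of power weights, Koshelev (1995). The condition on the weight is that of Muckenhoupt (1972). The martingale is inspired by the laminates of Faraco (2003) and Boros et al. (2013). All the estimates we need are proved below.

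Section 2 bounds the solution and describes the difference of two solutions. Section 3 proves (2). Section 4 shows that the exponent is sharp and treats a growing fusion parameter. Section 5 concludes.

**Notations.** $\mathbb S^p$ is the space of real symmetric matrices of order $p$, and $\mathcal Y=(\mathbb S^p)^L$. The Euclidean (Frobenius) norm is $\|\cdot\|$, and $\|X\|_\infty=\max_l\|X_l\|$ for $X\in\mathcal Y$. We write $\odot$ for the Hadamard product, $A\ge0$ for entrywise nonnegativity, and $[A;B]$ for $A$ stacked on $B$. For a possibly rectangular matrix $K$, we put
$$\widehat K=\begin{pmatrix}0&K\\K^T&0\end{pmatrix}.$$

## 2 Preliminaries

Let $\mathrm{Sgn}(A)$ be the subdifferential of $|\cdot|_1$ at $A\in\mathbb S^p$. Its elements are the symmetric matrices with zero diagonal and entries in $[-1,1]$ that equal $\mathrm{sign}(A_{ij})$ wherever $i\neq j$ and $A_{ij}\ne0$. Positive definite matrices $\Theta_l$ solve (1) with data $S\in\mathcal Y$ if and only if
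$$\Theta_l^{-1}=S_l+\lambda_1Y_l-\lambda_2(Z_l-Z_{l-1}),\qquad l=1,\dots,L,\tag{3}$$
for some $Y_l\in\mathrm{Sgn}(\Theta_l)$ and $Z_l\in\mathrm{Sgn}(\Theta_{l+1}-\Theta_l)$, with $Z_0=Z_L=0$.

By strict convexity there is at most one solution, denoted by $\Theta(S)$. It exists if every $S_l$ is positive semidefinite with positive diagonal (Yang et al. 2015, Theorem 2.1).

**Assumption 2.1.** The solutions $\Theta=\Theta(S)$ and $\Theta'=\Theta(S')$ exist, and all $\Theta_l$ and $\Theta'_l$ have their eigenvalues in $[a,b]\subset(0,\infty)$. We write $\chi=b/a$.

### 2.1 Eigenvalue Bounds for the Solution

The assumption holds automatically for covariance matrices with variances bounded above and below. The resulting $a$ and $b$ do not depend on $L$ or $\lambda_2$.

**Proposition 2.1.** *Suppose that every $S_l$ is positive semidefinite with diagonal entries in $[d_-,d_+]\subset(0,\infty)$. Then $\Theta=\Theta(S)$ satisfies, for all $l$,*
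$$|\Theta_l|_1<\frac{2p}{\lambda_1},\qquad \frac1{pd_+}I\preceq\Theta_l\preceq\Big(\frac1{d_-}+\Big(1+\frac{d_+}{d_-}\Big)\frac p{\lambda_1}\Big)I .$$

*Proof.* Put $N_l=|\Theta_l|_1$. The inner product of (3) with $\Theta_l$ gives
$$p\ge\lambda_1N_l+\lambda_2\langle Z_{l-1}-Z_l,\Theta_l\rangle .$$
Suppose that $N_k\ge2p/\lambda_1$. Let $[i,j]\ni k$ be the maximal interval on which $N_l>p/\lambda_1$. The last inner product is negative on this interval, so summation by parts yields
$$\Big(\langle Z_{i-1},\Theta_i\rangle+\sum_{l=i}^{k-1}|\Theta_{l+1}-\Theta_l|_1\Big)+\Big(\sum_{l=k}^{j-1}|\Theta_{l+1}-\Theta_l|_1-\langle Z_j,\Theta_j\rangle\Big)<0 .$$
The first bracket is nonnegative if $i=1$. If $i>1$, it equals
$$\langle Z_{i-1},\Theta_{i-1}\rangle+\sum_{l=i-1}^{k-1}|\Theta_{l+1}-\Theta_l|_1\ge N_k-2N_{i-1}\ge0 .$$
The second bracket is nonnegative by time reversal. This contradiction proves the first claim.

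By (3), $\Theta_l^{-1}$ has the same diagonal as $S_l$. Its trace is thus at most $pd_+$, which gives the lower bound. Its entries are at most $d_+$ in absolute value. Let $r_i=\sum_{j\ne i}|(\Theta_l)_{ij}|\le p/\lambda_1$. From $(\Theta_l\Theta_l^{-1})_{ii}=1$ we get $d_-(\Theta_l)_{ii}\le1+d_+r_i$, and Gershgorin's theorem gives the upper bound. ∎

### 2.2 The Difference of Two Solutions

Under Assumption 2.1, put $X_l=\Theta_l^{-1}$, $X'_l=(\Theta'_l)^{-1}$ and
$$\mathcal H_l[D]=\tfrac12(X_lDX'_l+X'_lDX_l),\qquad D\in\mathbb S^p.$$
This map is self-adjoint, and $\langle D,\mathcal H_l[D]\rangle=\|X_l^{1/2}D(X'_l)^{1/2}\|^2$. Its eigenvalues therefore lie in $[b^{-2},a^{-2}]$. Moreover, $\mathcal H_l[\Theta_l-\Theta_l']=X'_l-X_l$.

Let $U=\Theta-\Theta'$, $F=S'-S$, $G=\lambda_1(Y-Y')$ and $\Psi=\lambda_2(Z-Z')$. Subtracting the two instances of (3) and using the monotonicity of the sign, we obtain
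$$\begin{gathered}\mathcal H_l[U_l]+G_l-(\Psi_l-\Psi_{l-1})=F_l,\qquad\Psi_0=\Psi_L=0,\\ G_l\odot U_l\ge0,\qquad\Psi_l\odot(U_{l+1}-U_l)\ge0,\end{gathered}\tag{4}$$
where $G_l$ and $\Psi_l$ have zero diagonal. The inner product with $U$ gives $\|U\|\le b^2\|F\|$. This yields the Euclidean benchmark $\|U\|_\infty\le b^2\sqrt L\,\|F\|_\infty$.

To improve on it, consider the functionals $D\mapsto(D_l)_{ij}$ and $D\mapsto(D_{l+1}-D_l)_{ij}$ on $\mathcal Y$, where $i<j$. A *pattern subspace* is the common kernel of some of them. For each pair $i<j$, it partitions $\{1,\dots,L\}$ into intervals, which we call *runs*.

The orthogonal projector $\mathcal W$ onto a pattern subspace leaves the diagonal entries unchanged. On each run, it replaces the $(i,j)$ entry either by its average or by zero. The elements of the surrogate generalized Jacobian of $\mathrm{Prox}_{\mathcal P}$ in Zhang et al. (2019) have this form.

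For a subspace $V\subseteq\mathcal Y$ and a self-adjoint positive definite map $\mathcal M$, let $U(V,\mathcal M)$ be the unique $D\in V$ with $\mathcal M[D]-F\perp V$. Write $\mathcal H=\mathrm{Diag}(\mathcal H_1,\dots,\mathcal H_L)$. The next lemma is a variant of the convex hull property of weighted least squares (Ben-Tal and Teboulle 1990).

**Lemma 2.1.** *If (4) holds, then $U$ is a convex combination of points $U(V,\mathcal H)$ with $V$ a pattern subspace.*

*Proof.* Let $c_\nu\in\mathcal Y$ represent the functionals above. Then (4) reads $\mathcal H[U]+\sum_\nu\mu_\nu c_\nu=F$ with $\mu_\nu\langle c_\nu,U\rangle\ge0$. Let $V_0$ be the common kernel of the functionals that vanish at $U$. For the others, put $\alpha_\nu=\mu_\nu/\langle c_\nu,U\rangle\ge0$. Then
$$U=U\Big(V_0,\ \mathcal H+\sum\alpha_\nu c_\nu c_\nu^T\Big).$$

It suffices to show that, for $\alpha\geq 0$, the point $U(V,\mathcal M+\alpha cc^T)$ lies on the segment from $D_0=U(V,\mathcal M)$ to $U(V\cap c^\perp,\mathcal M)$. The rank-one terms can then be removed one at a time.

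The claim is trivial if $c\perp V$. Otherwise, let $g\in V$ satisfy $\mathcal M[g]-c\perp V$, so that $\langle c,g\rangle>0$. The claim follows from
$$U(V,\mathcal M+\alpha cc^T)=D_0-\frac{\alpha\langle c,D_0\rangle}{1+\alpha\langle c,g\rangle}\,g,\qquad U(V\cap c^\perp,\mathcal M)=D_0-\frac{\langle c,D_0\rangle}{\langle c,g\rangle}\,g .\qquad∎$$

## 3 Hölder Continuity of the Solution Mapping

We first bound the displacement of one graph by a weighted sum of the data perturbations.

**Proposition 3.1.** *Suppose that (4) holds, that $0<s<2\chi/(\chi^2+1)$, and that $m=p(p-1)/2$. Then for every $k$,*
$$\|U_k\|^2\le5^mC_0\sum_{l=1}^L\frac{\|F_l\|^2}{(1+|l-k|)^s},$$
*where $C_0$ depends only on $a,b,s$. The factor $5^m$ can be omitted if $k\in\{1,L\}$ or if $s^2<2\chi^2/(\chi^4+1)$.*

*Proof.* By Lemma 2.1 we may assume that $U=U(V,\mathcal H)$ for a pattern subspace $V$ with projector $\mathcal W$.

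*Step 1: a contraction.* Put $\tau=2/(a^{-2}+b^{-2})$ and $q=(\chi^2-1)/(\chi^2+1)$. Each $I-\tau\mathcal H_l$ has operator norm at most $q$, and
$$U=\mathcal W\big[U-\tau\mathcal H[U]+\tau F\big].$$
For positive weights $w_l$ and a run $J$, define
$$\|D\|_w^2=\sum_lw_l\|D_l\|^2,\qquad[w]_J=\frac1{|J|^2}\sum_{l\in J}w_l\sum_{l\in J}w_l^{-1}=\frac1{|J|^2}\sum_{l,l'\in J}\cosh\Big(\log\frac{w_l}{w_{l'}}\Big).$$
Suppose that $K\geq1$ and $[w]_J\le K$ for all runs. The Cauchy–Schwarz inequality on each run gives $\|\mathcal W[D]\|_w\le\sqrt K\|D\|_w$. Hence
$$\|U\|_w\le\frac{\tau\sqrt K}{1-q\sqrt K}\,\|F\|_w\qquad\text{provided that }q^2K<1.\tag{5}$$

*Step 2: the weight.* Put $d_l=k+1-l$ for $l\le k$ and $d_l=l-k$ for $l>k$. Call a run *crossing* if it contains both $k$ and $k+1$. There are at most $m$ crossing runs. Let $\mathcal N$ be the union of the real intervals $[s^2n/4,\,n]$, where $n$ ranges over their lengths. Set
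$$w_l=\omega(d_l),\qquad\omega(x)=\exp\Big(-s\int_{[1,x]\setminus\mathcal N}\frac{dt}t\Big).$$
Since $(4/s^2)^s\le e^{4/e}<5$, we have $\omega(x)\le5^mx^{-s}$. Therefore
$$w_k=1,\qquad w_l\le2\cdot5^m(1+|l-k|)^{-s}.\tag{6}$$

We claim that $[w]_J\le1/(1-s^2)$ for every run. For integers $i\ge j\ge1$, the mean of $\log(x/y)$ over $[i-1,i]\times[j-1,j]$ is $\int_0^1\log\frac{i-t}{j-t}\,dt\ge\log(i/j)$. By Jensen's inequality and symmetry, for all $i,j\geq1$,
$$\cosh\Big(s\log\frac ij\Big)\le\int_{i-1}^i\int_{j-1}^j\cosh\Big(s\log\frac xy\Big)\,dy\,dx.\tag{7}$$

On a non-crossing run of length $n$, the values of $d_l$ are $n_0+1,\dots,n_0+n$ for some $n_0\geq0$. Also,
$$\Big|\log\frac{\omega(n_0+i)}{\omega(n_0+j)}\Big|\le s\Big|\log\frac ij\Big|.$$
Summing (7) gives $[w]_J\le n^{-2}\int_0^nx^sdx\int_0^ny^{-s}dy=1/(1-s^2)$.

On a crossing run of length $n$, each value $d\le n$ occurs at most twice. With $x_0=s^2n/4$, we have $1\le\omega(d)/\omega(n)\le\max\{1,(x_0/d)^s\}$. Thus
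$$[w]_J\le1+\frac2n\sum_{1\le d\le x_0}\Big(\frac{x_0}d\Big)^s\le1+\frac{s^2}{2(1-s)}\le\frac1{1-s^2}.$$
This proves the claim.

For $K=1/(1-s^2)$, the condition $q^2K<1$ is exactly $s<2\chi/(\chi^2+1)$. The first assertion now follows from (5) and (6). If $k=L$, there is no crossing run and the factor $5^m$ does not appear. The case $k=1$ follows by time reversal.

*Step 3: a constant free of $p$.* Take $w_l=d_l^{-s}$ instead. Consider a crossing run with $n_1$ indices at most $k$ and $n_2$ indices above $k$, and write $n_1/n_2=e^{2y}$. By (7),
$$[w]_J\le\frac{(n_1^{1+s}+n_2^{1+s})(n_1^{1-s}+n_2^{1-s})}{(1-s^2)(n_1+n_2)^2}=\frac1{1-s^2}\Big(1+\frac{\sinh^2(sy)}{\cosh^2y}\Big)\le\frac{1+s^2}{1-s^2}.$$
With this value of $K$, the condition $q^2K<1$ becomes $s^2<2\chi^2/(\chi^4+1)$. ∎

Because $\Psi$ is bounded, the problem can also be localized to a window whose length does not depend on $L$.

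**Theorem 3.1.** *Suppose that Assumption 2.1 holds, that $\gamma(\chi)<\beta<1/2$, and that $\|S-S'\|_\infty\le\varepsilon$ with $\varepsilon>0$. Then*
$$\|\Theta-\Theta'\|_\infty\le C\,\varepsilon\,\min\Big\{L,\ 1+\frac{p\lambda_2}\varepsilon\Big\}^\beta,$$
*where $C$ depends only on $p,a,b,\beta$. The constant is independent of $p$ if $\beta>\frac12-\chi/\sqrt{2(\chi^4+1)}$. For the first and the last graph, it is independent of $p$ for every admissible $\beta$.*

*Proof.* Put $s=1-2\beta$, so that $0<s<2\chi/(\chi^2+1)$, and fix $k$. Proposition 3.1 gives $\|U_k\|\le C\varepsilon L^\beta$ at once. It remains to prove $\|U_k\|\le C\varepsilon R^\beta$ for $R=\lceil p\lambda_2/\varepsilon\rceil$. Note that $\|\Psi_l\|\le2p\lambda_2\le2R\varepsilon$.

Let $\eta_l=e^{-|l-k|/R}$. Then $|\eta_{l+1}-\eta_l|\le2\eta_l/R$ and $\sum_l\eta_l\le3R$. Take the inner product of (4) with $\eta_lU_l$ and sum by parts. The sign conditions give
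$$b^{-2}\sum_l\eta_l\|U_l\|^2\le\sum_l\eta_l\langle F_l,U_l\rangle-\sum_{l<L}(\eta_{l+1}-\eta_l)\langle\Psi_l,U_l\rangle\le5\varepsilon\sum_l\eta_l\|U_l\|.$$
By the Cauchy–Schwarz inequality, the window $J=\{l\in[1,L]:|l-k|\le2R\}$ satisfies
$$\sum_{l\in J}\|U_l\|^2\le75e^2b^4R\varepsilon^2.\tag{8}$$

Now let $\zeta_l=\min\{1,(2-|l-k|/R)_+\}$. On $J$, the sequences $U_l$, $\zeta_lG_l$ and $\zeta_l\Psi_l$ satisfy a system of the form (4), including its boundary conditions. The right-hand side is
$$\widetilde F_l=\zeta_lF_l+(1-\zeta_l)\mathcal H_l[U_l]-(\zeta_l-\zeta_{l-1})\Psi_{l-1}.$$
We have $\|\widetilde F_l\|\le3\varepsilon+a^{-2}\|U_l\|\,\mathbf 1_{\{|l-k|>R\}}$. Hence (8) yields
$$\sum_{l\in J}(1+|l-k|)^{-s}\|\widetilde F_l\|^2\le C(a,b,s)\,\varepsilon^2R^{1-s}.$$
Applying Proposition 3.1 on $J$ proves all the assertions. ∎

Fix $p$, $\lambda_1$, $\lambda_2$ and $d_\pm$. By Proposition 2.1 and Theorem 3.1, the mapping $S\mapsto\Theta(S)$ is Hölder continuous in $\|\cdot\|_\infty$ with an exponent above $1/2$, uniformly in $L$. No sparsity, incoherence or spacing of the change-points is required.

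Theorem 3.1 is also an error bound for each graph computed by rPPA. That algorithm updates $\Theta^+=\mathrm{Prox}_{\sigma\mathcal P}(\Theta^-+\sigma(X-S))$, where $X$ is the dual iterate. If every $\Theta_l^+$ is positive definite, then $\Theta^+=\Theta(S')$ for the computable perturbation
$$S'_l-S_l=(\Theta^+_l)^{-1}-X_l+(\Theta^+_l-\Theta^-_l)/\sigma .$$

## 4 Sharpness of the Exponent

**Theorem 4.1.** *Let $\chi>1$ and $0<\beta<\gamma(\chi)$. There is a dimension $p$ with the following property. Fix positive $a,b,\lambda_1,\lambda_2$ with $b/a=\chi$ and $pb(\lambda_1+2\lambda_2)<1$. Then there is $c_0>0$ such that, whenever $\min\{L,1/\varepsilon\}$ is sufficiently large, some positive definite data $S,S'$ satisfy Assumption 2.1 and*
$$\|S-S'\|_\infty\le\varepsilon,\qquad\|\Theta_1-\Theta'_1\|\ge c_0\,\varepsilon\min\{L,1/\varepsilon\}^\beta .$$

Taking $\varepsilon\le1/L$ shows that the Lipschitz constant is at least $c_0L^\beta$. Taking $L\ge1/\varepsilon$ shows that the critical Hölder exponent, over all dimensions, is
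$$1-\gamma(\chi)=\frac{(\chi+1)^2}{2(\chi^2+1)}.$$

For the proof, fix $1<\theta<\chi_1<\chi$ and $\beta_1$ with $\beta<\beta_1<\gamma(\theta)$. Let $\mathcal A$ be the set of symmetric matrices with eigenvalues in $[\chi_1^{-1/2},\chi_1^{1/2}]$. We will construct square matrices, not necessarily symmetric, that satisfy
$$\begin{gathered}A_lU_lB_l+G_l-(\Psi_l-\Psi_{l-1})=F_l,\qquad A_l,B_l\in\mathcal A,\\ G_l\odot U_l\ge0,\qquad\Psi_l\odot(U_{l+1}-U_l)\ge0.\end{gathered}\tag{9}$$
The $U_l$ will then be placed in an off-diagonal block of the precision matrices.

A *state* is a pair $(U,W)$ of matrices. There is a *move of ratio $r\in(0,1)$* from $(U,W)$ to $(U',W')$ if, for some $A,B\in\mathcal A$ and some $G$,
$$W=rW'+(1-r)(AU'B+G),\qquad G\odot U'\ge0,\qquad W\odot(U-U')\ge0.\tag{10}$$

A move extends a solution of (9) backwards in time. Suppose that $x$ and $rx$ are integers, $U_{x+1}=U$ and $\Psi_x=xW$. On $rx<l\le x$, take $(U_l,A_l,B_l,G_l)=(U',A,B,G)$, and let $\Psi_l$ be affine in $l$ with $\Psi_{rx}=rxW'$. Then (9) holds there with $F_l=0$.

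For $K\in\mathbb R^{n\times n}$, let $[K]$ denote any state of $2n\times2n$ matrices in which $W=\mathrm{Diag}(K,0)$ and $U=W$ on the support of $W$. All such states admit the same moves.

When $n$ is a power of two, let $H$ be the Walsh–Hadamard matrix. It is indexed by bit strings and has entries $H_{\alpha\omega}=n^{-1/2}(-1)^{\alpha\cdot\omega}$. It is symmetric and orthogonal.

### 4.1 Amplification by a Martingale

**Lemma 4.1.** *There are rational $\delta,r_0\in(0,1)$ and an integer $d\geq1$ with the following property. For every $N\geq1$ and $n=2^{dN}$, a chain of moves leads from $[I_n]$ to $[H\,\mathrm{Diag}(\sigma)H]$ for some positive vector $\sigma$ with*
$$\|\sigma\|/\sqrt n\ge(1-\delta)^{-\beta_1N}.$$
*The ratios of the moves are rational and have product $r_0^2(1-\delta)^N$.*

*Proof.* For a *type* $t\in\{\theta,1/\theta\}$, put $z(t)=(t^2+1)/(t+1)$. Then $z(t)\in(1/\theta,\theta)$ and $z(t)=t\,z(1/t)$. For small rational $\delta$, choose dyadic rationals $\pi_t$ within $\delta^2$ of $\delta/(t^2+1)$.

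Given $t$, draw a multiplier $\xi$, a new type $t'$ and a coefficient $h$ as follows.

- With probability $\pi_t$, let $\xi=t$, $t'=1/t$ and $h=z(1/t)$.
- Otherwise, let $\xi=(1-\pi_tt)/(1-\pi_t)$, $t'=t$ and $h=z(t)\big(1+(\xi^{-1}-1)/\delta\big)$.

In both cases,
$$z(t)=\xi\big((1-\delta)z(t')+\delta h\big).\tag{11}$$
For either type,
$$\mathbb E\xi=1,\qquad\mathbb E\xi^2=1+\frac{\pi_t(t-1)^2}{1-\pi_t}=1+2\gamma(\theta)\delta+O(\delta^2).$$
As $\delta\to0$, the second value of $h$ tends to $z(t)\big(1+\frac{t-1}{t^2+1}\big)=t$. We can therefore fix $\delta$ so small that $\xi>0$, $h\in[1/\chi_1,\chi_1]$ and $\mathbb E\xi^2\ge(1-\delta)^{-2\beta_1}$.

Choose $d$ so that both numbers $2^d\pi_t$ are integers. Starting from $t_0=\theta$, perform $N$ draws on the uniform probability space $(\{0,1\}^d)^N$, using the $j$-th group of bits for the $j$-th draw. Put $u_0=1$, $u_j=\xi_ju_{j-1}$ and $w_j=z(t_j)u_j$. Then $(u_j)$ is a positive martingale with $\mathbb Eu_N^2\ge(1-\delta)^{-2\beta_1N}$, and (11) gives
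$$w_{j-1}=(1-\delta)w_j+\delta h_ju_j.\tag{12}$$

For a function $g$ on this space, let $M(g)=H\,\mathrm{Diag}(g)H$. The map $M$ is linear and multiplicative, and
$$M(g)_{\alpha\alpha'}=\mathbb E\big[g(\omega)(-1)^{(\alpha+\alpha')\cdot\omega}\big].$$
The function $w_{j-1}$ depends only on the first $j-1$ groups. Hence $M(w_{j-1})_{\alpha\alpha'}=0$ unless $\alpha$ and $\alpha'$ agree in groups $j,\dots,N$. If they do agree, the martingale property gives $M(u_j-u_{j-1})_{\alpha\alpha'}=0$. Thus
$$M(w_{j-1})\odot\big(M(u_{j-1})-M(u_j)\big)=0 .$$
Together with (12), this gives a move of ratio $1-\delta$ from $(M(u_{j-1}),M(w_{j-1}))$ to $(M(u_j),M(w_j))$. It has $A=B=M(\sqrt{h_j})\in\mathcal A$ and $G=0$.

We add two moves of ratio $r_0$ that leave $U$ unchanged, again with $A=B=M(\sqrt h)$ and $G=0$.

- The first leads from $(I,I)$ to $(I,z(\theta)I)$, with $h=(1-r_0z(\theta))/(1-r_0)$.
- The last leads to $(M(u_N),M(u_N))$, with $h=(z(t_N)-r_0)/(1-r_0)$.

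For a small rational $r_0$ independent of $N$, these coefficients lie in $[1/\chi_1,\chi_1]$. Finally, pad the states by zero blocks and $A,B$ by identity blocks, and take $\sigma=u_N$. ∎

### 4.2 Resetting the State

Lemma 4.1 uses new matrix entries at every step. To keep the dimension fixed, we return to a multiple of the identity at a cost independent of $N$.

Put $\rho=1-\chi_1^{-1/2}$ and $c=\rho/2$. Call $K'$ a *shrinkage* of $K$ if each entry of $K'$ lies between zero and the corresponding entry of $K$.

**Lemma 4.2.** *Let $O$ be orthogonal, and let $K'$ be a shrinkage of $OK$ or of $KO$. Then two moves of ratio $1/2$ lead from $[K]$ to $[c^2K']$.*

*Proof.* By transposition it suffices to treat $OK$. We take $B=I$ and display only the first block column of each state, the second being zero. For ratio $1/2$, the equation in (10) reads $G=2W-W'-AU'$. Let
$$A_O=\begin{pmatrix}I&-\rho O^T\\-\rho O&I\end{pmatrix},\qquad P=cOK,\qquad P'=cK'.$$
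The eigenvalues of $A_O$ are $1\pm\rho$, so $A_O\in\mathcal A$.

The first move starts from $W=[K;0]$ and has
$$A=A_O,\qquad U'=[K;P],\qquad W'=[0;P],\qquad G=[(1+\rho c)K;\,0].$$
The second has
$$A=A_I,\qquad U''=[cP';P],\qquad W''=[cP';0],\qquad G=[2c(P-P');\,P+\rho cP'].$$
Neither move changes $U$ on the support of the current $W$. The sign conditions on $G$ hold because $P'$ is a shrinkage of $P$. ∎

**Lemma 4.3.** *There are integers $n\geq1$ and $Q\geq2$ such that, with $E=\mathrm{Diag}(I_n,0)$, a chain of moves leads from $(E,E)$ to $(Q^\beta E,Q^\beta E)$. Its ratios are rational and have product $1/Q$.*

*Proof.* Start with the chain of Lemma 4.1. Put $D=\mathrm{Diag}(\sigma)$ and $\bar\sigma=\|\sigma\|/\sqrt n$. Let $\mathbf 1$ be the all-ones vector, and let $e_1$ be the coordinate vector of the zero string, so that $He_1=n^{-1/2}\mathbf 1$. The entrywise positive part of $H$ satisfies
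$$H_+=\tfrac12(H+n^{-1/2}\mathbf 1\mathbf 1^T),\qquad HH_+=\tfrac12(I+e_1\mathbf 1^T).$$
Each arrow in
$$HDH\ \to\ H_+D\ \to\ \tfrac12e_1\sigma^T\ \to\ \tfrac{\bar\sigma}2e_1\mathbf 1^T\ \to\ \tfrac{\bar\sigma}2H_+\ \to\ \tfrac{\bar\sigma}4I$$
is an orthogonal multiplication followed by a shrinkage. The first multiplies by $H$ on the right. The third multiplies on the right by an orthogonal matrix taking $\sigma^T$ to $\bar\sigma\mathbf 1^T$. The other three multiply by $H$ on the left.

We may shrink further at the last arrow. By Lemma 4.2, we thus reach $[\mu I]$ for any
$$0<\mu\le\tfrac14c^{10}(1-\delta)^{-\beta_1N}.$$
The product of all the ratios so far is $r=2^{-10}r_0^2(1-\delta)^N$.

Choose an integer $Q\in(1/r,2/r]$. Append the move of ratio $1/(Qr)$ with $U'=W'=\mu E$, $A=B=I$ and $G=0$. Since $\beta<\beta_1$, the value $\mu=Q^\beta$ is allowed once $N$ is large. ∎

### 4.3 Construction of the Data

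*Proof of Theorem 4.1.* Take $n$ and $Q$ from Lemma 4.3, and let $p=4n$. Multiplying $(S,\lambda_1,\lambda_2)$ by a positive constant divides the solution by that constant. We may therefore assume that $[a,b]=[\chi^{-1/2},\chi^{1/2}]$. All constants below are independent of $L$ and $\varepsilon$.

*Step 1: a solution of (9).* Let $T_0$ be a common denominator of the partial products of the ratios in Lemma 4.3. Put $\Lambda=\min\{L,1/\varepsilon\}$ and assume $\Lambda\ge2T_0$. Let $T=T_0Q^k$, where $k\geq0$ is maximal subject to $2T\le\Lambda$. Then $T\ge\Lambda/(2Q)$.

Moves are positively homogeneous. We can thus repeat the chain $k$ times, starting from $(E,E)$ at time $T$. All its breakpoints are integers, and it defines a solution of (9) on $T_0<l\le T$. Elsewhere, take $A_l=B_l=I$, $G_l=0$ and
$$(U_l,\Psi_l)=\begin{cases}(Q^{\beta k}E,\ lQ^{\beta k}E),&l\le T_0,\\(E,\ (2T-l)E),&T<l\le2T,\\(0,0),&l>2T.\end{cases}$$
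Then (9) holds on $\{1,\dots,L\}$ with $\Psi_0=\Psi_L=0$. The right-hand side is $F_l=2E$ for $T<l\le2T$, and $F_l=0$ otherwise.

After $j$ repetitions, the time is $TQ^{-j}$ and the state has been multiplied by $Q^{\beta j}$. Hence
$$\|U_l\|+\|G_l\|=O(T^\beta),\qquad\|\Psi_l\|=O(T).\tag{13}$$

*Step 2: two FGL instances.* Let $\eta=c_1\varepsilon$ for a small constant $c_1>0$, so that $\eta T\le c_1$. Define
$$\Theta'_l=\mathrm{Diag}(A_l^{-1},B_l^{-1}),\qquad\Theta_l=\Theta'_l+\eta\widehat U_l .$$
By (13) and $\chi_1<\chi$, these matrices have eigenvalues in $[a,b]$ when $c_1$ is small.

Let $Y_l$ and $Z_l$ be the entrywise signs of the off-diagonal parts of $\Theta_l$ and $\Theta_{l+1}-\Theta_l$, with $\mathrm{sign}(0)=0$ and $Z_0=Z_L=0$. Put
$$Y'_l=Y_l-\eta\widehat G_l/\lambda_1,\qquad Z'_l=Z_l-\eta\widehat\Psi_l/\lambda_2 .$$
These are valid subgradients at $\Theta'$. On the diagonal blocks, nothing has changed. On the off-diagonal blocks, $\Theta'$ vanishes identically, so we only need entries in $[-1,1]$. For small $c_1$, this follows from (13) and the sign conditions in (9).

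Define $S$ and $S'$ by (3), so that $\Theta=\Theta(S)$ and $\Theta'=\Theta(S')$. Every $S_l$ and $S_l'$ has smallest eigenvalue at least $1/b-p(\lambda_1+2\lambda_2)>0$.

*Step 3: the estimates.* The Neumann series gives
$$(\Theta_l')^{-1}-\Theta_l^{-1}=\eta\,\widehat{A_lU_lB_l}+O(\eta^2T^{2\beta}).$$
By (9), it follows that $S'_l-S_l=\eta\widehat F_l+O(\eta^2T^{2\beta})$. This is $O(\eta)$, because $2\beta<1$ and $\eta T\le c_1$. Hence $\|S-S'\|_\infty\le\varepsilon$ for small $c_1$. On the other hand,
$$\|\Theta_1-\Theta'_1\|=\eta\sqrt{2n}\,(T/T_0)^\beta\ge c_0\varepsilon\Lambda^\beta .\qquad∎$$

### 4.4 Three Variables and a Growing Fusion Parameter

The Hölder bound of Theorem 3.1 deteriorates as $\lambda_2$ grows. The next example shows that this is unavoidable, even for well-conditioned data. It exploits the fact that $\mathcal P$ does not fuse the diagonal entries, so the Hessians can oscillate at no cost.

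**Theorem 4.2.** *Let $p=3$, $0<\lambda_1\le0.01$ and $\lambda_2=4^N$, where $N\ge10$ is an integer. There are $L\le4\cdot8^N$ and data $S,S'$ with eigenvalues in $[0.01,14]$ such that $\|S-S'\|_\infty\le6\cdot2^{-N}$, while for some $l$,*
$$(\Theta_l(S))_{13}=3\qquad\text{and}\qquad(\Theta_l(S'))_{13}=0 .$$

*Proof.* Let $\Pi$ swap the two coordinates of $\mathbb R^2$. Put
$$A_j=\Pi^j\begin{pmatrix}1&-3\\-3&10\end{pmatrix}\Pi^j,\qquad u_0=[3;1],\qquad u_j=2^{-j}\Pi^j[2;1]\quad(j\ge1).$$
The vectors $v_j=A_ju_j$ are $v_0=[0;1]$ and $v_j=2^{-j}\Pi^j[-1;4]$ for $j\geq1$.

Divide the time axis into a head, stages $0,\dots,N$, and a tail, in this order. The head and the tail have length $T=8^N$. Stage $0$ has length $4$, and stage $j\ge1$ has length $8^j$. On stage $j$, let
$$\Theta_l=\begin{pmatrix}A_j^{-1}+u_ju_j^T&u_j\\u_j^T&1\end{pmatrix}=\begin{pmatrix}A_j&-v_j\\-v_j^T&1+u_j^Tv_j\end{pmatrix}^{-1},\qquad\Theta'_l=\begin{pmatrix}A_j&0\\0&1+u_j^Tv_j\end{pmatrix}^{-1}.$$
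On the head, both sequences equal the stage-$0$ value of $\Theta$. On the tail, both equal $I$. Every $A_j^{-1}$ has off-diagonal entry $3$. Hence all off-diagonal entries of both sequences are nonnegative and nonincreasing in $l$.

Let $f_l=2^{-N}\Pi^N[0;4]$ on stage $N$, and $f_l=0$ elsewhere. Let $\psi_l=0$ for $l\le T$ and on the tail, and let $\psi_l-\psi_{l-1}=v_j-f_l$ on stage $j$. By induction, $\psi$ equals $4^{j+1}\Pi^j[0;1]$ at the end of stage $j<N$, and it equals $0$ at the end of stage $N$. Thus the entries of $\psi_l$ lie in $[0,\lambda_2]$. Moreover, for $i=1,2$, we have $(\psi_l)_i=0$ whenever $(\Theta_{l+1})_{i3}\ne(\Theta_l)_{i3}$.

Let $\Gamma\in\mathbb S^3$ have zero diagonal and all other entries equal to one. Let $\zeta_l=\min\{1,l/T,(L-l)/T\}$. Both sequences change only where $\zeta_l=1$. Therefore
$$Y_l=Y'_l=\Gamma,\qquad Z'_l=-\zeta_l\Gamma,\qquad Z_l=Z'_l+\widehat\psi_l/\lambda_2$$
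are valid subgradients. Defining the data by (3) gives
$$S'_l=(\Theta'_l)^{-1}-\big(\lambda_1+\lambda_2(\zeta_l-\zeta_{l-1})\big)\Gamma,\qquad S'_l-S_l=\widehat f_l .$$

We have $\mathrm{tr}\,\Theta'_l\le22$, $\mathrm{tr}\,(\Theta'_l)^{-1}\le13$ and $\lambda_2|\zeta_l-\zeta_{l-1}|\le2^{-N}$. These give the stated eigenvalue bounds, and $\|\widehat f_l\|\le4\sqrt2\cdot2^{-N}$. Any $l$ in stage $0$ has the required entries. ∎

Three is the smallest dimension in which this can happen. For $p=2$, the equation for $U(V,\mathcal H)$ splits over the runs of the only edge. The off-diagonal part is constant on a run, so the Euclidean estimate on that run bounds it by $b^2\|F\|_\infty$. The diagonal equations and Lemma 2.1 then give $\|U\|_\infty\le b^2(2+\chi^2)\|F\|_\infty$ for all $L$ and $\lambda_2$.

## 5 Conclusion

We have determined the worst-case sensitivity of a single graph in the FGL model. For estimates with spectral ratio $\chi$, the critical growth exponent of the maximum-norm Lipschitz constant, over all dimensions, is $(\chi-1)^2/(2(\chi^2+1))$. The critical Hölder exponent, uniformly in the number of graphs, is $(\chi+1)^2/(2(\chi^2+1))$. When the fusion parameter grows, an arbitrarily small uniform perturbation can delete a strong edge.

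Three questions remain open: the endpoint $\beta=\gamma(\chi)$, the best exponent for each given $p\ge3$, and whether standardizing the variances restores continuity uniformly in $\lambda_2$.
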